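# On the square-root effect of dropout on gradient growth in deep sigmoid networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for backpropagation depend on the smoothness of the objective and on the size of its stochastic gradients. In a sigmoid network of width $d$ with weights in $[-w,w]$, each layer can multiply the gradient by a factor of order $wd$. A natural question is whether dropout improves this worst case by more than the fraction of units it removes. We show that it changes the power of the width. For $w\ge1$ and any fixed dropout rate in $(0,1)$, the worst-case expected gradient grows by $w\sqrt d$ per layer, up to logarithms. The smoothness constant and the gradient variance grow by $\Theta(w^2d^{3/2})$ per layer, against $\Theta(w^2d^2)$ without dropout. More generally, the $q$-th moment of the gradient has per-layer width exponent $\max\{q/2,\,q-1/2\}$. The upper bounds hold at every point of the box and for every data distribution, and explicit networks attain the exponents. We also determine the dependence on the dropout rate and derive the resulting guarantee for randomly stopped stochastic gradients.

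## I. Introduction

Dropout [2] trains a network by backpropagating through a freshly sampled subnetwork at each step. This is stochastic gradient descent on an averaged objective, so the general theory of nonconvex optimization applies [3], [4]. That theory sees the architecture only through a few constants, chiefly the Lipschitz constant of the gradient and the variance of its estimate. Ithapu, Ravi and Singh [1] used this route to relate convergence to the depth, the layer lengths, the dropout rate and a box constraint on the weights of a sigmoid network.

We ask what these constants actually are. How large can the gradient, the Hessian and the gradient variance of the dropout objective be on the box? Does dropout merely replace the width $d$ by the number of retained units? Or does its noise prevent even adversarial weights from amplifying a signal at the full rate?

*Overview:* Bounding the derivatives of each subnetwork separately can only replace $d$ by the number of retained units. But the same weights must serve all the subnetworks. A sigmoid unit that sums many active inputs also receives their dropout noise, and this noise usually saturates it. We quantify the effect through any number of layers. For a fixed dropout rate, the worst-case factors per layer are as follows.

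| Quantity | No dropout | Dropout |
|---|---|---|
| Lipschitz constant; expected gradient norm | $\Theta(wd)$ | $\tilde\Theta(w\sqrt d)$ |
| Smoothness constant | $\Theta(w^2d^2)$ | $\Theta(w^2d^{3/2})$ |
| Gradient variance | $\Theta(w^2d^2)$ | $\Theta(w^2d^{3/2})$ |

The **contributions** are as follows. **(a)** We determine the per-layer growth of the smoothness constant and the variance up to absolute constants, uniformly in the width, depth, box and dropout rate. **(b)** We prove the square-root law for the expected gradient. This is the main result, and it needs an argument that couples consecutive layers. **(c)** We find the width exponent of every moment of the gradient.

### A. Related Work

The multi-layer constants in [1] are cubic in the layer lengths and involve a pretraining tolerance. The dropout rate enters through powers of the retention probability. We assume no pretraining and seek constants valid on the whole box.

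The closest bounds of this kind are those of Herrera, Krach and Teichmann [5]. They bound the Lipschitz constants of a network and of its gradient on a box, without dropout, and give an example with gain of order $wd$ per layer. Our first lower bound adapts that example. Senen-Cerda and Sanders [6] prove convergence of projected dropout and give generic complexity bounds in terms of the dropout probability. Mianjy and Arora [7] treat two-layer ReLU networks. Mean-field analyses [8], [9] describe gradients under dropout for random weights. That dropout noise flattens the average response of one sigmoid unit is familiar from Gaussian approximations [10], [11]. To our knowledge, no earlier result shows that dropout lowers the worst-case width exponents in the table.

Our tools come from the analysis of Boolean functions. Kane [13] bounded the average sensitivity of an intersection of halfspaces. O'Donnell, Servedio and Tan [14] built on his argument to extend the Littlewood–Offord inequality [12] to polytopes, and Qin, Yao, Zhao and Zhou [15] treat thresholds of halfspaces. Theorem III.2 below is a smooth, weighted relative of these results. Its proof adapts Kane's telescoping argument and uses the random bucketing of [16], [17]. Random restrictions of the inputs of sigmoid networks are used for circuit lower bounds in [18].

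## II. Preliminaries

### A. Notation

We use the multi-layer network of [1], with input and hidden layers of length $d$, a scalar output and explicit biases. Let $\sigma(a)=1/(1+e^{-a})$ and let $*$ be the element-wise product. For $\mathbf x\in[0,1]^d$ and $y\in[0,1]$, put $\mathbf h^0=\mathbf x$ and

$$
\mathbf a^l=\mathbf W_l(\mathbf h^{l-1}*\mathbf z^l)+\mathbf b_l,\qquad \mathbf h^l=\sigma(\mathbf a^l),\qquad l=1,\dots,L .
$$

The entries of the masks $\mathbf z^l$ are independent $\mathrm{Bernoulli}(\zeta)$ variables, independent of the data. Thus $\zeta$ is the probability of *keeping* a unit. With $\hat y=h^L$ and $\theta$ the vector of all parameters, the loss and the objective are

$$
\mathcal L=(y-\hat y)^2,\qquad f(\theta)=\mathbb E_{\mathbf x,y,\mathbf z}\,\mathcal L .
$$

The box $\mathcal B$ consists of all $\theta$ whose weights lie in $[-w,w]$, with arbitrary biases. Throughout,

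$$
L\ge2,\qquad d\ge2,\qquad w\ge1,\qquad 1/d\le\zeta\le1 .
$$

Unmarked norms are Euclidean for vectors and spectral for matrices. We study

$$
K=\sup\|\nabla f\|,\quad U=\sup\|\nabla^2f\|,\quad V=\sup\mathbb E\|\nabla\mathcal L-\nabla f\|^2,\quad M_q=\sup\mathbb E\|\nabla\mathcal L\|^q .
$$

Derivatives are with respect to $\theta$, and the suprema run over $\theta\in\mathcal B$ and all data distributions. The answers involve

$$
k=\zeta d,\qquad \Gamma=wk,\qquad \nu=\sqrt{1+\zeta(1-\zeta)d},\qquad \Lambda=1+\log d .
$$

Here $k$ is the mean number of retained units in a layer, $\nu^2-1$ is the variance of that number, and $\Gamma$ is the gain suggested by counting retained units. The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. Roadmap

The following heuristic predicts the answer. Suppose all units of a layer carry the same signal, and the next layer sums them. The sum has gain $\Gamma$, but it stays unsaturated only if the number of retained units is essentially the one the bias anticipates. This has probability about $1/\nu$, which suggests that the $q$-th moment grows by $\Gamma^q/\nu$ per layer. We show that this is the worst case for $q\ge1$, and that other networks do better for $q<1$.

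**Why is the first moment harder?** A layer can spread its biases over all likely values of the sum. Some of its units are then unsaturated for most masks, and these have the full gain. The price is paid in the next layer, where either few inputs carry the signal or many inputs add noise. Our proof accounts for this by dividing the derivative of each unit by the dropout noise that the unit receives.

Section III gives the single-layer estimates. Sections IV and V pass to deep networks. All proofs are in the Appendix.

## III. Single-layer Networks

Consider one layer with at most $d$ inputs and at most $d$ units,

$$
a_i=b_i+w\sum_jv_{ij}z_j,\qquad h_i=\sigma(a_i),\qquad |v_{ij}|\le1 . \tag{1}
$$

The $z_j\in\{0,1\}$ are independent and vanish with probability $\varepsilon\in[0,1/2]$. The *noise level* of unit $i$ is

$$
\rho_i=\sqrt{1+\varepsilon\|\mathbf v_i\|^2}.
$$

**Lemma III.1 (One unit).** *For $0<\alpha\le1$,*

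$$
\mathbb E\big[h_i^\alpha(1-h_i)\big]\le \frac{C}{\alpha\rho_i}.
$$

*Remarks:* This is a standard anti-concentration estimate. Since $\sigma'=\sigma(1-\sigma)$, the case $\alpha=1$ bounds the expected slope of a unit by the inverse of its noise level. The next result shows that this persists when the unit is selected *after* seeing the mask, with probability proportional to its activity.

**Theorem III.2 (A whole layer).** *Let $\lambda_i\in[0,1]$ and $r\in[1,2]$. Put $O_i=\lambda_ih_i^r$ and $O=\sum_iO_i$. Then*

$$
\mathbb E\left[\frac{\sum_i\rho_i\,O_i\,(1-h_i)}{1+O}\right]\le C\Lambda^{5/2}. \tag{2}
$$

*Remarks:* Summing Lemma III.1 over the units would give a bound of order $d$. In our application, $1+O$ is comparable to the squared noise level of a unit in the next layer. So (2) limits how often a noisy unit can be unsaturated while the unit reading it receives little noise.

## IV. Multi-layer Networks: Smoothness and Variance

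**Theorem IV.1 (Smoothness and variance).**

$$
\zeta^2\Big(\frac{c\,\Gamma^2}{\nu}\Big)^{L-1}\le U\le\Big(\frac{C\,\Gamma^2}{\nu}\Big)^{L-1},
\qquad
\Big(\frac{c\,\Gamma^2}{\nu}\Big)^{L-1}\le V\le M_2\le\Big(\frac{C\,\Gamma^2}{\nu}\Big)^{L-1}.
$$

*The lower bounds use a single input and biases in $[-1,1]$.*

*Remarks:* The case $\zeta=1$ gives the factor $w^2d^2$ for networks without dropout. Beyond replacing $d$ by $k$, dropout saves exactly one factor $\nu$ per hidden layer. Constraining the biases to $[-w,w]$ would change nothing. The lower bounds also show that constants valid on the whole box must have a degree in $d$ that grows linearly with the depth.

We now apply this to the randomly stopped stochastic gradient (RSG) scheme of [1], [3], [4]. Let $\Pi$ be the projection onto $\mathcal B$. Starting from $\theta^1\in\mathcal B$, set $\theta^{i+1}=\Pi(\theta^i-\gamma G^i)$, where $G^i$ averages $\nabla\mathcal L$ over $B$ independent draws of data and masks. Let $R$ be uniform on $\{1,\dots,N\}$ and let $D_f=f(\theta^1)-\inf_{\mathcal B}f\le1$. The projected gradient is

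$$
\tilde\nabla f(\theta)=\gamma^{-1}\big(\theta-\Pi(\theta-\gamma\nabla f(\theta))\big).
$$

**Corollary IV.2 (Multi-layer RSG with dropout).** *Let $\bar U=(C\Gamma^2/\nu)^{L-1}$ be the upper bound in Theorem IV.1, and take $\gamma=1/(2\bar U)$. Then*

$$
\mathbb E\|\tilde\nabla f(\theta^R)\|^2\le\bar U\Big(\frac{8D_f}{N}+\frac6B\Big).
$$

*Remarks:* The optimization argument is that of [4]; only the constants are new. For $\zeta=1/2$, the right side is at most $\delta\in(0,1)$ after $(Cw^4d^3)^{L-1}\delta^{-2}$ gradient evaluations. Bounding each subnetwork separately gives $(Cw^4d^4)^{L-1}\delta^{-2}$.

## V. Multi-layer Networks: Expected Gradients

At a fixed dropout rate, Theorem IV.1 and Jensen's inequality bound the growth of the expected gradient by $Cwd^{3/4}$ per layer. The true rate is smaller.

**Theorem V.1 (Square-root law).**

$$
\Big(\frac{c\,\Gamma}{\nu}\Big)^{L-1}\le M_1\le\Big(\frac{C\Lambda^{7/4}\,\Gamma}{\nu}\Big)^{L-1},
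\qquad
\zeta\Big(\frac{c\,\Gamma}{\nu}\Big)^{L-1}\le K\le M_1 .
$$

*The lower bounds use a single input and zero biases.*

*Remarks:* For fixed $\zeta\in(0,1)$, the factor $\Gamma/\nu$ has order $w\sqrt d$. This is also the order of the spectral norm of a matrix of independent random signs times $w$. In this sense, dropout makes the worst weights in the box behave like random ones. The lower bound on $K$ shows that cancellation between masks gives no further improvement in the exponent.

**Theorem V.2 (All moments).** *Fix $L$, $w$, $\zeta\in(0,1)$ and $q>0$. As $d\to\infty$,*

$$
M_q=d^{\,(L-1)\max\{q/2,\;q-1/2\}+o(1)} .
$$

*Moreover, there is $c_\zeta>0$, depending only on $\zeta$, such that for all large $d$ some $\theta\in\mathcal B$ and some data point satisfy*

$$
\Pr\Big(\|\nabla\mathcal L\|\ge(c_\zeta\sqrt d)^{L-1}\Big)\ge c_\zeta^{\,L-1}. \tag{3}
$$

*Remarks:* By Markov's inequality, at every $\theta\in\mathcal B$ the gradient norm is at most $M_1/\delta$ with probability at least $1-\delta$. By (3), the width exponent in this statement is sharp once $\delta$ is a small enough constant. The exponent $3/2$ of the worst-case variance therefore comes from rare masks.

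### A. Dropout Rate and Activation

If retained activations are rescaled by $1/\zeta$, as is common, the box effectively becomes $w/\zeta$. The per-layer factor in Theorem V.1 is then

$$
\frac{wd}{\sqrt{1+\zeta(1-\zeta)d}} .
$$

This is smallest at $\zeta=1/2$, the value singled out on other grounds in [1], [11], although our bounds do not separate one fixed rate from another. A drop probability as small as $d^{-\beta}$, with $0<\beta<1$, already lowers the width exponent to $(1+\beta)/2$.

The effect relies on the sigmoid being nonzero where it is steep. Suppose the hidden units use $\tanh$ instead. Set the first-layer weights and all biases to zero and the other weights to $w$, with $\mathbf x=\mathbf 1$ and $y=0$. All hidden activations then vanish, so the masks cause no saturation. Differentiating along the all-ones direction of $\mathbf W_1$ gives $\|\nabla f\|\ge\zeta\,\Gamma^{L-1}/4$. The two activations, which are affinely equivalent without dropout, thus have different exponents with it.

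### B. Scope

We do not know whether the factor $\Lambda^{7/4}$ can be removed. The lower bounds on $K$ and $U$ lose factors $\zeta$ and $\zeta^2$, which do not grow with the depth. For $w<1$ the upper bounds hold with $w$ replaced by $1$, but we do not claim they are sharp when $w$ shrinks with $d$. Finally, our lower bounds concern the constants in Corollary IV.2. They are not lower bounds on the running time of RSG.

## Appendix

We use the following consequence of the Berry–Esseen theorem.

**(BE)** If a sum of independent variables, each within $1$ of its mean, has variance $\tau^2>0$, then it lies in any given interval of length $2$ with probability at most $C_0/\tau$. Here $C_0\ge1$ is absolute.

### A. Proof of Lemma III.1

The variance of $\sum_jv_{ij}z_j$ is at least $(\rho_i^2-1)/2$. Since $w\ge1$, (BE) shows that $a_i$ lies in any unit interval with probability at most $C/\rho_i$. Now use $\sigma(a)^\alpha(1-\sigma(a))\le e^{-\alpha|a|}$ and sum over unit intervals. ∎

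### B. Proof of Theorem III.2

**Step 1: unate functions.** Let $O_1,\dots,O_p:\{\pm1\}^m\to[0,1]$, with $p\le d$, be *unate*: each is nondecreasing or nonincreasing in each coordinate. Put $O=\sum_iO_i$. Let $\omega$ be uniform on $\{\pm1\}^m$, and let $\omega^{(t)}$ be $\omega$ with coordinate $t$ flipped. We claim that

$$
\sum_{t=1}^m\mathbb E\,\frac{\sum_i\min\{O_i(\omega),\,|O_i(\omega)-O_i(\omega^{(t)})|\}}{1+O(\omega)}\le4\Lambda\sqrt{2m\Lambda}. \tag{4}
$$

Write $D_tF(\omega)=F(\omega^{t\to1})-F(\omega^{t\to-1})$, so that $\mathbb ED_tF=2\,\mathbb E[\omega_tF]$. Choose signs $e_{it}$ with $e_{it}D_tO_i\ge0$ everywhere. Put $P_i=O_1+\dots+O_i$, $F_i=\log(1+P_i)$ and

$$
\mu_{it}=\int_0^1\frac{d\tau}{1+\tau P_i(\omega^{t\to1})+(1-\tau)P_i(\omega^{t\to-1})},\qquad Z_{it}=\mu_{it}\sum_{j\le i}|D_tO_j| .
$$

Then $D_tF_i=\mu_{it}D_tP_i$, and $\mu_{it}$ is nonincreasing in $i$. Therefore

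$$
\begin{aligned}
Z_{it}-Z_{i-1,t}&=\mu_{it}|D_tO_i|-(\mu_{i-1,t}-\mu_{it})\sum_{j<i}|D_tO_j|\\
&\le e_{it}\big[\mu_{it}D_tO_i-(\mu_{i-1,t}-\mu_{it})D_tP_{i-1}\big]
=e_{it}D_t(F_i-F_{i-1}).
\end{aligned}
$$

The increments $F_i-F_{i-1}$ are nonnegative and sum to at most $\Lambda$. Summing over $i$ and $t$ and using the sub-Gaussian maximal inequality gives

$$
\sum_t\mathbb EZ_{pt}\le2\,\mathbb E\sum_i(F_i-F_{i-1})\langle\mathbf e_i,\omega\rangle\le2\Lambda\,\mathbb E\max_i|\langle\mathbf e_i,\omega\rangle|\le2\Lambda\sqrt{2m\Lambda}.
$$

Fix $t$. Let $\Delta=\sum_i|D_tO_i|$, and let $\Delta'\le\min\{\Delta,O(\omega)\}$ be the numerator in (4). Since $O(\omega^{(t)})\le O(\omega)+\Delta$,

$$
Z_{pt}\ge\frac{\Delta}{1+O(\omega)+\Delta}\ge\frac{\Delta'}{1+O(\omega)+\Delta'}\ge\frac{\Delta'}{2(1+O(\omega))}.
$$

This proves (4).

**Step 2: fair masks.** Suppose $a_i=b_i+\frac w2\sum_jv_{ij}\xi_j$, with independent uniform signs $\xi_j$. We claim that

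$$
\mathbb E\,\frac{\sum_i(1+\|\mathbf v_i\|)\,O_i(1-h_i)}{1+O}\le C\Lambda^{5/2}. \tag{5}
$$

Let $C_1=8C_0^2$. Units with $\|\mathbf v_i\|^2<2C_1$ contribute at most a constant. The others fall into at most $C\Lambda$ nonempty classes

$$
I_m=\{i:\ C_1m\le\|\mathbf v_i\|^2<2C_1m\},\qquad m=2,4,8,\dots
$$

Fix $m$. Generate $\xi_j=\chi_j\,\omega_{\pi(j)}$, where $\chi$ and $\omega\in\{\pm1\}^m$ are uniform sign vectors, each $\pi(j)$ is uniform on $\{1,\dots,m\}$, and all are independent. Given $(\chi,\pi)$, each $a_i$ is affine in $\omega$, so each $O_i$ is unate.

The vector $\xi$ is uniform and independent of $\pi$. Flipping $\omega_t$ changes $a_i$ by $-w\sum_jv_{ij}\xi_j\mathbf 1\{\pi(j)=t\}$. For $i\in I_m$, this sum has conditional variance, given $\xi$, at least $\|\mathbf v_i\|^2/(2m)\ge4C_0^2$. By (BE), $a_i$ changes by at least $1$ with conditional probability at least $1/2$.

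The derivative of $\sigma^r$ is $r\sigma^r(1-\sigma)$, and its logarithm is $2$-Lipschitz. A change of at least $1$ in $a_i$ therefore changes $O_i$ by at least $e^{-2}O_i(1-h_i)$, a quantity that is at most $O_i$. Apply (4) to the units of $I_m$ and average over $(\chi,\pi)$ to get

$$
\frac{m}{2e^2}\;\mathbb E\,\frac{\sum_{i\in I_m}O_i(1-h_i)}{1+\sum_{i\in I_m}O_i}\le4\Lambda\sqrt{2m\Lambda}.
$$

On $I_m$ we have $1+\|\mathbf v_i\|\le C\sqrt m$. So each class contributes at most $C\Lambda^{3/2}$, and (5) follows.

**Step 3: biased masks.** Write $z_j=1-\eta_j(1-\xi_j)/2$, with independent $\eta_j\sim\mathrm{Bernoulli}(2\varepsilon)$. Given $\eta$, Step 2 applies with coefficient vectors $\mathbf v_i*\eta$.

Units with $\rho_i^2<1+8\Lambda$ contribute at most $3\sqrt\Lambda$ to (2). For any other unit, $\|\mathbf v_i*\eta\|^2$ is a sum of independent $[0,1]$-valued variables with mean $2(\rho_i^2-1)$. By Chernoff's bound, it is below $\rho_i^2-1$ with probability at most $e^{-2\Lambda}\le d^{-2}$.

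Hence, outside an $\eta$-event of probability at most $1/d$, all these units satisfy $\rho_i\le1+\|\mathbf v_i*\eta\|$, and (5) applies. On that event the ratio in (2) is at most $\max_i\rho_i\le\sqrt{1+d}$. ∎

### C. Setup for the upper bounds

It suffices to bound expectations over the masks for a fixed data point.

Put $\varepsilon=\min\{1-\zeta,1/2\}$. Write each mask entry as a product of independent $\mathrm{Bernoulli}(\zeta/(1-\varepsilon))$ and $\mathrm{Bernoulli}(1-\varepsilon)$ variables, and delete the units whose first factor vanishes. The loss does not depend on the parameters attached to deleted units. Conditionally on the deletions, we have a network with drop probability $\varepsilon$, widths $n_0,\dots,n_{L-1}\le d$ and $n_L=1$. Zero widths are allowed, with empty sums equal to zero.

The widths $n_0,\dots,n_{L-1}$ are independent binomials with mean at most $2k$. Also $k\ge1$ and

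$$
\nu^2\le1+2\varepsilon k,\qquad \nu^2\le2k,\qquad \Gamma/\nu\ge\sqrt{k/2}. \tag{6}
$$

Let $\phi(n)=n/\sqrt{1+\varepsilon n}$. Since $\phi$ is increasing and $\phi(n)/n$ is nonincreasing, $\phi(n)\le\phi(k)(1+n/k)$. Thus, for $l<L$,

$$
\mathbb E(n_l+1)\le3k,\qquad \mathbb E\,\phi(n_l)\le Ck/\nu,\qquad \mathbb E[n_l\phi(n_l)]\le Ck^2/\nu. \tag{7}
$$

We work conditionally on the deletions until we explicitly average over the widths. Let $\mathcal F_l$ be generated by $\mathbf z^1,\dots,\mathbf z^l$. Let $\mathbf u^l_i$ be row $i$ of $\mathbf W_l/w$, and put $\mathbf s^l=\sigma'(\mathbf a^l)$, so that $s^l_i\le h^l_i$. Given $\mathcal F_{l-1}$, layer $l$ has the form (1), with noise levels

$$
\rho^l_i=\big(1+\varepsilon\|\mathbf u_i^l*\mathbf h^{l-1}\|^2\big)^{1/2}.
$$

Put $\mathbf g^l=\partial\hat y/\partial\mathbf a^l$ and $\beta_l=w^{L-l}n_{l+1}\cdots n_L$, with $\beta_L=1$. Backpropagation gives

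$$
\|\mathbf g^l\|_\infty\le\|\partial\hat y/\partial\mathbf h^l\|_\infty\le\beta_l,
\qquad
\|\nabla\mathcal L\|\le2\sum_{l=1}^L\sqrt{n_{l-1}+1}\;\|\mathbf g^l\|\le(Cwd)^{L-1}. \tag{8}
$$

### D. Upper bounds in Theorem IV.1

For $1\le l<L$, define

$$
\mathbf J_l=\operatorname{diag}\big(\sqrt{\mathbf s^{l+1}}\big)\,\mathbf W_{l+1}\operatorname{diag}\big(\mathbf z^{l+1}*\sqrt{\mathbf s^l}\big),\qquad X_l=\|\mathbf J_l\|_F^2 .
$$

Let $r_m=\|\mathbf u_m^{l+1}*\mathbf h^l\|\le\sqrt{n_l}$. By Cauchy–Schwarz, $X_l\le w^2\sum_ms_m^{l+1}\sqrt{n_l}\,r_m$. Lemma III.1 then gives

$$
\mathbb E[X_l\mid\mathcal F_l]\le Cw^2\sum_m\frac{\sqrt{n_l}\,r_m}{\sqrt{1+\varepsilon r_m^2}}\le Cw^2\,n_{l+1}\,\phi(n_l). \tag{9}
$$

Let dots denote derivatives along a unit direction in parameter space, and put $\mathbf p^l=\sqrt{\mathbf s^l}*\dot{\mathbf a}^l$. The chain rule gives $\|\mathbf p^1\|\le\sqrt{n_0+1}$ and $\|\mathbf p^{l+1}-\mathbf J_l\mathbf p^l\|\le\sqrt{n_l+1}$. So, simultaneously for all unit directions,

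$$
\|\mathbf p^l\|\le Y_l:=\sum_{j=1}^l\sqrt{n_{j-1}+1}\,\prod_{i=j}^{l-1}X_i^{1/2}.
$$

In particular $\|\nabla\hat y\|\le Y_L$. Note also that $Y_l\ge1$.

Differentiating twice gives

$$
\ddot{\hat y}=\sum_{l=1}^L\sum_i\frac{\partial\hat y}{\partial h_i^l}\,\sigma''(a_i^l)(\dot a_i^l)^2+2\sum_{l=2}^L\big\langle\mathbf g^l,\dot{\mathbf W}_l(\mathbf z^l*\dot{\mathbf h}^{l-1})\big\rangle .
$$

Since $|\sigma''|\le\sigma'$, the $l$-th term of the first sum is at most $\beta_lY_l^2$ in absolute value. The $l$-th inner product is at most $n_l\beta_lY_{l-1}\le\beta_{l-1}Y_{l-1}^2$ in absolute value. Using $\ddot{\mathcal L}=2\dot{\hat y}^2+2(\hat y-y)\ddot{\hat y}$, we obtain

$$
\|\nabla\mathcal L\|^2\le4Y_L^2,\qquad \|\nabla^2\mathcal L\|\le8\sum_{l=1}^L\beta_lY_l^2. \tag{10}
$$

By (9) and the tower property,

$$
\mathbb EY_l^2\le l\sum_{j=1}^l(n_{j-1}+1)\prod_{i=j}^{l-1}Cw^2n_{i+1}\phi(n_i).
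$$

Now average over the widths using (7).

- For $l=L$, we have $n_L=1$. A term with $j<L$ has mean at most $C^L(\Gamma^2/\nu)^{L-j}$. The term $j=L$ has mean at most $3k$.
- For $l<L$, the $j$-th term has mean at most $C^Lk(\Gamma^2/\nu)^{l-j}$. It is independent of $\beta_l$, and $\mathbb E\beta_l\le(2\Gamma)^{L-l}/k$.

By (6), $1\le k\le\Gamma\le\sqrt2\,\Gamma^2/\nu$. So $\mathbb E[\beta_lY_l^2]\le(C\Gamma^2/\nu)^{L-1}$ for every $l$. With (10), this bounds $M_2$ and $U$. Clearly $V\le M_2$. ∎

### E. Upper bound in Theorem V.1

Jensen's inequality gives $K\le M_1$. If $\varepsilon k<1/2$, then $\zeta>1/2$ and $\nu^2<2$, so (8) suffices. Assume $\varepsilon k\ge1/2$. Then (6) gives

$$
w\sqrt{k/\varepsilon}\le2\Gamma/\nu. \tag{11}
$$

Fix $1\le j<L$. Define

$$
A_m^{j+1}=w\|\mathbf u_m^{j+1}*\mathbf h^j\|,\qquad A_m^{l+1}=w\sum_i|u_{mi}^{l+1}|\,s_i^l\,A_i^l\quad(j<l<L).
$$

By the chain rule and the triangle inequality, $\|\partial a_m^l/\partial\mathbf a^j\|\le A_m^l$. We track the potential

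$$
\Phi_l=\Big(\sum_m\big(A_m^l/\rho_m^l\big)^2\Big)^{1/2},
$$

which is $\mathcal F_{l-1}$-measurable. From the definition of the noise levels, $\Phi_{j+1}\le w\sqrt{n_{j+1}/\varepsilon}$. We claim that, for $j<l<L$,

$$
\mathbb E[\Phi_{l+1}\mid\mathcal F_{l-1}]\le C\Lambda^{7/4}\,w\sqrt{n_{l+1}/\varepsilon}\;\Phi_l. \tag{12}
$$

Drop the superscript $l$, write $u_{mi}=u_{mi}^{l+1}$, and let $\alpha=1/\Lambda$. Factor

$$
s_i^2=\big[h_i^\alpha(1-h_i)\big]\,\big[h_i^{2-\alpha}(1-h_i)\big].
$$

Applying Cauchy–Schwarz to each $A_m^{l+1}$ gives $\Phi_{l+1}^2\le w^2P\sum_mQ_m$, where

$$
P=\sum_i\Big(\frac{A_i}{\rho_i}\Big)^2\rho_i\,h_i^\alpha(1-h_i),\qquad
Q_m=\frac{\sum_i\rho_i\,u_{mi}^2\,h_i^{2-\alpha}(1-h_i)}{(\rho_m^{l+1})^2}.
$$

Lemma III.1 gives $\mathbb E[P\mid\mathcal F_{l-1}]\le C\Lambda\,\Phi_l^2$.

To bound $Q_m$, put $O_i=\varepsilon u_{mi}^2h_i^{2-\alpha}$. Considering $h\ge1/d$ and $h<1/d$ separately shows that $h^{2-\alpha}\le eh^2+1/d$ on $[0,1]$. Hence $1+\sum_iO_i\le3(\rho_m^{l+1})^2$. Theorem III.2 now gives

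$$
\mathbb E[Q_m\mid\mathcal F_{l-1}]\le C\Lambda^{5/2}/\varepsilon .
$$

The conditional Cauchy–Schwarz inequality yields (12).

The last layer has one unit, so Lemma III.1 and (12) give

$$
\mathbb E\|\mathbf g^j\|\le\mathbb E[s^LA^L]\le C\,\mathbb E\Phi_L\le\prod_{l=j+1}^LC\Lambda^{7/4}w\sqrt{n_l/\varepsilon}.
$$

Multiply by $\sqrt{n_{j-1}+1}$ and average over the widths. Since $n_L=1$, (11) shows that the $j$-th term of the sum in (8) has mean at most $(C\Lambda^{7/4}\Gamma/\nu)^{L-j}$. The term $j=L$ has mean at most $\sqrt{3k}\le C\Gamma/\nu$. Summing over $j$ finishes the proof. ∎

### F. Lower bounds on $K$, $V$ and $M_q$

Let $n=\lfloor d/2\rfloor$ and $\mathbf x=\mathbf 1$. Each hidden layer has $n$ *signal* units and $n$ *reference* units. Any remaining unit is disconnected.

- Reference units of layer $l$ have zero incoming weights and bias $b_l'$.
- Signal units of layer $1$ have all weights equal to $t$, and bias $b_1$.
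- Signal units of layer $l+1$, or the output unit if $l+1=L$, have weight $w$ from each signal unit and $-w$ from each reference unit. Their bias is $b_{l+1}$.

Let $S_0$ count the retained inputs. Let $S_l$ and $S_l'$ count the retained signal and reference units of layer $l$. The signal units of a layer share one pre-activation:

$$
a_1=b_1+tS_0,\qquad a_{l+1}=b_{l+1}+w\big(S_l\,\sigma(a_l)-S_l'\,\sigma(b_l')\big). \tag{13}
$$

We evaluate at $t=0$. The direction $\partial/\partial t$ has norm $\sqrt{nd}\le d$ in parameter space.

The mean $\mu=n\zeta$ of $S_l$ is at least $k/3\ge1/3$. The Paley–Zygmund inequality gives $\Pr(S_l>\mu/2)\ge1/16$, and Chebyshev's inequality gives $\Pr(|S_l-\mu|>6\nu)\le1/36$. So a set of at most $13\nu$ integers, each larger than $k/6$, carries probability at least $1/30$. By Cauchy–Schwarz,

$$
\Pr(S_l=S_l'\ge k/6)\ge c/\nu. \tag{14}
$$

Paley–Zygmund also gives $\Pr(S_0\ge k/2)\ge1/8$. The intersection $\mathcal E$ of these $L$ independent events has probability at least $(c/\nu)^{L-1}$.

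Set all biases to zero. Then $\partial\hat y/\partial t\ge0$ for every mask. On $\mathcal E$, all the $a_l$ vanish, so

$$
\hat y=\frac12,\qquad \frac{\partial\hat y}{\partial t}=\frac{S_0}4\prod_{l=1}^{L-1}\frac{wS_l}4 .
$$

Taking $y=0$ gives $K\ge d^{-1}\,\partial f/\partial t\ge\zeta(c\Gamma/\nu)^{L-1}$.

Only $S_0S_1$ of the weights that move with $t$ affect $\hat y$. So on $\mathcal E$,

$$
\|\nabla\hat y\|\ge(S_0S_1)^{-1/2}\,\partial\hat y/\partial t\ge(c\Gamma)^{L-1}.
$$

With $y=0$, we have $\nabla\mathcal L=\nabla\hat y$ on $\mathcal E$. Hence, for all $q>0$,

$$
M_q\ge(c/\nu)^{L-1}(c\Gamma)^{q(L-1)}. \tag{15}
$$

Finally, let $y$ be uniform on $\{0,1\}$. Given the masks, $\nabla\mathcal L=2(\hat y-y)\nabla\hat y$ has variance $\|\nabla\hat y\|^2$. Thus $V\ge\mathbb E\|\nabla\hat y\|^2\ge(c\Gamma^2/\nu)^{L-1}$. ∎

### G. Lower bound on $U$

Second derivatives can cancel between masks, so we now choose the biases in (13). Define

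$$
F_l(a)=\mathbb E[\hat y\text{ when }a_l\text{ is set to }a]\in[0,1],\qquad m_l=\max_{|a|\le1}|F_l''(a)| .
$$

Then $F_L=\sigma$. The function $F_l$ depends only on $b_{l+1},\dots,b_L$ and $b_l',\dots,b_{L-1}'$.

Let $f_0$ and $f_1$ be the objectives for the labels $0$ and $1$. Then $f_0-f_1=2\,\mathbb EF_1(b_1+tS_0)-1$. Choosing $b_1\in[-1,1]$ to attain $m_1$ gives

$$
U\ge d^{-2}\,\mathbb E[S_0^2]\,m_1\ge\zeta^2m_1. \tag{16}
$$

Let $\nu_0\ge2$ be a large absolute constant, fixed in Case 2.

**Case 1: $\nu\le\nu_0$.** Set all biases other than $b_1$ to zero. By (14), $F_1'(0)\ge A:=(c\Gamma/\nu)^{L-1}$. If $A\ge2$, Taylor's formula on $[0,2/A]$ and $0\le F_1\le1$ give $m_1\ge A^2/2$. If $A<2$, use $U\ge1/8$, which is the second derivative in the output bias at $\theta=0$. Either way $U\ge\zeta^2A^2/32$. This suffices because $\nu^2\le\nu_0\nu$.

**Case 2: $\nu>\nu_0$.** Put $\bar h_l=\sigma(b_l')$, which we will choose in $[0.3,0.7]$, so that $|b_l'|\le1$. Then $F_l=H_l\circ\sigma$, where

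$$
H_l(h)=\mathbb E\,F_{l+1}\big(b_{l+1}+w(S_lh-S_l'\bar h_l)\big).
$$

With $q_j=\mathbb E[S_l^2\,\mathbf 1\{S_l-S_l'=j\}]$, we have

$$
H_l''(\bar h_l)=w^2\sum_{j\in\mathbb Z}q_j\,F_{l+1}''(b_{l+1}+w\bar h_lj). \tag{17}
$$

Also $F_l''=(\sigma')^2\,H_l''\circ\sigma+(1-2\sigma)F_l'$, and the mean value theorem gives $|F_l'|\le\frac12+2m_l$ on $[-1,1]$. At $a=b_l'$ we have $\sigma'\ge0.21$ and $|1-2\sigma|\le0.4$. Hence

$$
m_l\ge|H_l''(\bar h_l)|/50-1. \tag{18}
$$

The characteristic function of $S_l'$ is bounded by $e^{-c\nu^2\tau^2}$ for $|\tau|\le\pi$. By Fourier inversion, its point masses are at most $C/\nu$, and consecutive ones differ by at most $C/\nu^2$. Put $Q=k^2/\nu$, so that $w^2Q=\Gamma^2/\nu$ and, by (6), $Q\ge\nu^3/4$. Using (14) and $\mathbb ES_l^2\le2k^2$, we obtain absolute constants $c_2,C_2$ with

$$
q_0\ge c_2Q,\qquad q_j\le C_2Q,\qquad |q_j-q_0|\le C_2|j|\,Q/\nu. \tag{19}
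$$

*The top layer.* Let $P_w(b)=\sum_{j\in\mathbb Z}\sigma''(b+wj/2)$. This function is real analytic with period $w/2$. The Fourier transform of $\sigma'$ is $\pi\tau/\sinh(\pi\tau)$, which has no real zero, so the first Fourier coefficient of $P_w$ is nonzero. Thus $\max_{|b|\le1}|P_w(b)|>0$. This maximum is continuous in $w$ and tends to $\max_{|b|\le1}|\sigma''(b)|>0$ as $w\to\infty$. It is therefore at least an absolute constant $c_3>0$ for all $w\ge1$.

Take $\bar h_{L-1}=1/2$ and let $b_L$ attain this maximum. Since $\sum_j|j|\,|\sigma''(b_L+wj/2)|\le C$, (17) and (19) give

$$
|H_{L-1}''(1/2)|\ge w^2Q\,(c_2c_3-C/\nu).
$$

For $\nu_0$ large enough, (18) yields $m_{L-1}\ge cw^2Q\ge m_*$, where $m_*:=400C_2/c_2$.

*The other layers.* Suppose $m_{l+1}\ge m_*$, and let $b_{l+1}\in[-1,1]$ attain $m_{l+1}$. Draw $\bar h_l$ from the symmetric triangular density on $[0.3,0.7]$. For any smooth $\psi$ with values in $[0,1]$,

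$$
|\mathbb E\,\psi''(\bar h_l)|=25\,|\psi(0.7)-2\psi(0.5)+\psi(0.3)|\le50 .
$$

Apply this to $\psi(h)=F_{l+1}(b_{l+1}+whj)$. For $j\ne0$, the $j$-th term of (17), including the factor $w^2$, has mean at most $50q_j/j^2$ in absolute value. The term $j=0$ does not depend on $\bar h_l$. So some choice of $\bar h_l$ satisfies

$$
|H_l''(\bar h_l)|\ge c_2w^2Q\,m_{l+1}-200C_2Q\ge\tfrac12c_2w^2Q\,m_{l+1}.
$$

For $\nu_0$ large enough, (18) gives $m_l\ge cw^2Q\,m_{l+1}\ge m_*$. By induction, $m_1\ge(c\Gamma^2/\nu)^{L-1}$, and (16) finishes the proof. ∎

### H. Proof of Theorem V.2

For $q\ge1$, (8) gives $M_q\le(Cwd)^{(q-1)(L-1)}M_1$. Theorem V.1 and (15) then give the stated exponent. For $q<1$, Jensen's inequality gives $M_q\le M_1^q$, and the matching lower bound follows from (3).

It remains to prove (3). In this proof, constants may depend on $\zeta$, and $d$ is large in terms of $\zeta$. Take $\mathbf x=\mathbf 1$ and $y=0$. Give all $d$ units of layer $1$ the pre-activation $tS_0$, let $S_1$ count those retained, and evaluate at $t=0$.

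Let $J=\lfloor\sqrt d\rfloor$ and $\kappa=\lfloor\sqrt d/3\rfloor$. For $2\le l<L$, layer $l$ has groups $j=-J,\dots,J$ of $\kappa$ units each, and its other units are disconnected. Group $j$ has pre-activation $\psi_l-8j$, and $S_{l,j}$ of its units are retained. Here

$$
\psi_2=S_1\sigma(tS_0)-\frac k2,\qquad \psi_{l+1}=\sum_{j=-J}^J(-1)^jS_{l,j}\,\sigma(\psi_l-8j),\qquad \hat y=\sigma\big(\psi_L/\sqrt d\big).
$$

All weights lie in $[-1,1]$. Call a number *good* if it has absolute value at most $3\sqrt d$ and is within $1$ of $8\mathbb Z$.

*The first layer.* Set aside $16$ of its units. With probability at least $1/2$, we have $S_0\ge k/2$ and the number of other retained units is within $\sqrt d$ of its mean. Each reserved unit adds $0$ or $1/2$ to $\psi_2$, so some pattern of their masks makes $\psi_2$ good. Thus, with probability at least $c$, $\psi_2$ is good and $\partial\psi_2/\partial t=S_0S_1/4\ge cd^2$.

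*The later layers.* Condition on a good $\psi_l$ and set aside $8$ units of group $-J$. Their pre-activation is at least $4\sqrt d$, so their outputs are $1-o(1)$ and their slopes are $o(1)$.

An alternating sum of a monotone sequence in $[0,1]$ has absolute value at most $1$. So the contribution of the other units to $\psi_{l+1}$ has mean at most $\kappa+8$ in absolute value, and variance at most $d/4$. Their contribution to $\partial\psi_{l+1}/\partial\psi_l$ has variance at most $\kappa$, and its mean has absolute value at least

$$
\zeta\kappa\Big(\sigma'(1)-2\sum_{i\ge1}e^{1-8i}\Big)\ge\zeta\kappa/6 .
$$

By Chebyshev's inequality, with probability at least $1/2$, the first contribution is at most $3\sqrt d-8$ and the second is at least $\zeta\kappa/7$, both in absolute value. Some pattern of the $8$ reserved masks then makes $\psi_{l+1}$ good. So, with conditional probability at least $c$, $\psi_{l+1}$ is good and $|\partial\psi_{l+1}/\partial\psi_l|\ge c\sqrt d$.

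*Conclusion.* With probability at least $c^{L-1}$, all these events occur. Then $|\psi_L|/\sqrt d\le3$, and

$$
\|\nabla\mathcal L\|\ge\frac1d\Big|\frac{\partial\mathcal L}{\partial t}\Big|\ge\frac1d\cdot cd^2\cdot(c\sqrt d)^{L-2}\cdot\frac{c}{\sqrt d}.
$$

This gives (3). ∎

### I. Proof of Corollary IV.2

Let $\mathbf p^i=(\theta^i-\theta^{i+1})/\gamma$ and $\Delta^i=G^i-\nabla f(\theta^i)$, so that $\mathbb E\|\Delta^i\|^2\le\bar U/B$. The projection satisfies

$$
\langle G^i,\mathbf p^i\rangle\ge\|\mathbf p^i\|^2,\qquad \|\mathbf p^i-\tilde\nabla f(\theta^i)\|\le\|\Delta^i\| .
$$

Since $f$ is $\bar U$-smooth on the convex set $\mathcal B$,

$$
f(\theta^{i+1})\le f(\theta^i)-\tfrac34\gamma\|\mathbf p^i\|^2+\gamma\|\Delta^i\|\,\|\mathbf p^i\|\le f(\theta^i)-\tfrac12\gamma\|\mathbf p^i\|^2+\gamma\|\Delta^i\|^2 .
$$

Summing over $i$ gives $\mathbb E\|\mathbf p^R\|^2\le4\bar UD_f/N+2\bar U/B$. Conclude with $\|\tilde\nabla f(\theta^i)\|^2\le2\|\mathbf p^i\|^2+2\|\Delta^i\|^2$. ∎
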